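\documentclass[11pt,aps,pra,notitlepage,tightenlines,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{dsfont,braket}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathds{1}}
\newcommand{\Ex}{\mathds{E}\,}
\newcommand{\er}{\mathsf{e}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\ketbra}[1]{\ket{#1}\!\!\bra{#1}}
\newcommand{\deff}[1]{\textbf{\emph{#1}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}

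\allowdisplaybreaks

\begin{document}

\title{Discontinuity of one-way quantum channel simulation rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard capacities of a finite-dimensional quantum channel are continuous. We show that the rate at which it simulates a fixed noisy channel is not, when the parties have free forward classical communication but neither shared entanglement nor feedback. Our main technical result is a zero--one law for codes of positive rate whose outputs are exposed to white noise: the event that the receiver can be certain about a typical message bit is, asymptotically, measurable at the channel input. Combining it with Frenkel's integral representation of the relative entropy, we prove that: (1)~a degradable or antidegradable channel of quantum capacity $Q$, followed by white noise of any positive strength, simulates the qubit erasure channel with erasure probability $p$ at a rate of at most $Q/(1-p)$, and this value is attained in the limit of vanishing noise; (2)~for every $0<p<1$, arbitrarily weak noise therefore lowers the rate at which the erasure channel simulates itself from at least $1$ to at most $\max\{1-2p,0\}/(1-p)$; (3)~the rate drops to zero for a class of antidegradable channels that includes amplitude damping with damping probability in $[1/2,1)$; and (4)~transformation rates between bipartite states under one-way LOCC are discontinuous, even at one-way distillable states.
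\end{abstract}

\maketitle

\tableofcontents


\section{Introduction}

Frenkel's formula~\cite{Frenkel}, in the form given in~\cite{Jencova,HircheTomamichel}, expresses the \deff{relative entropy} $D(\alpha\|\beta)\coloneqq\Tr\alpha(\log\alpha-\log\beta)$ of two positive semi-definite operators as
\begin{equation}
\frac{D(\alpha\|\beta)}{\log e}=\Tr(\alpha-\beta)+\int_1^\infty\dd\gamma\left(\frac{E_\gamma(\alpha\|\beta)}{\gamma}+\frac{E_\gamma(\beta\|\alpha)}{\gamma^2}\right),
\label{eq:Frenkel}
\end{equation}
where $E_\gamma(\alpha\|\beta)\coloneqq\Tr(\alpha-\gamma\beta)_+$ is the \deff{hockey-stick divergence}. Throughout, logarithms are to base two, $h_2$ is the binary entropy, and all systems are finite dimensional. By~\eqref{eq:Frenkel}, an entropy inequality can be proved by solving a separate hypothesis testing problem for each $\gamma$. Berta, Lami, and Tomamichel~\cite{BLT} used this approach to obtain tight continuity bounds, which they applied to channel capacities and to asymptotic transformation rates.

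Such bounds are needed because no device meets its specification exactly, and one wants to know that a small imperfection costs little. This is the case for the classical, private, and quantum capacities~\cite{LeungSmith} and for the distillable entanglement~\cite{SchmittSutter}, and the underlying continuity bound for the conditional entropy is now known in its sharp form~\cite{SharpConditional}. These quantities all measure a noisy resource against a noiseless standard. We ask whether the same robustness holds when the standard is itself noisy, that is, for the general capacity of one channel to simulate another~\cite{KeylWerner,KretschmannWerner}.

A \deff{one-way protocol} with $n$ uses of a channel $\NN=\NN_{A\to B}$ implements a channel of the form $\Lambda_n=\sum_j\BB_j\circ\NN^{\otimes n}\circ\mathcal{A}_j$. Here $(\mathcal{A}_j)_j$ is an instrument with finitely many outcomes applied by the sender Alice, the outcome $j$ is communicated for free, and $\BB_j$ is a channel applied by the receiver Bob. The \deff{simulation rate} is
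\begin{equation}
R(\NN\to\MM)\coloneqq\sup\left\{r\geq0:\ \lim_{n\to\infty}\inf_{\Lambda_n}\frac12\left\|\Lambda_n-\MM^{\otimes\lceil rn\rceil}\right\|_\diamond=0\right\}.
\label{eq:rate}
\end{equation}
Clearly $R(\MM\to\MM)\geq1$. If $\NN$ is a slightly imperfect version of $\MM$, can it still simulate $\MM$ at a rate of almost one?

Earlier results suggest that it can. For an ideal target this is the correction of small errors~\cite{KeylWerner}. For classical channels with shared randomness, and for quantum channels with shared entanglement (each in place of free communication), the reverse Shannon theorems~\cite{BSST,QRST,BCR} give the rate as a ratio of two continuous capacities; see~\cite{OufkirBerta} for recent refinements and~\cite{Haddadpour} for classical simulation with limited randomness. A target in the interior of the set of channels is a mixture of any nearby $\NN$ with a small fraction of another channel, which is cheap to simulate when $\NN$ has positive quantum capacity. This is the mechanism behind the continuity arguments of Vidal~\cite{Vidal} and of Leung and Smith~\cite[Section~VI]{LeungSmith}. (Discontinuity in the \emph{target} is easy to produce, since an entanglement-breaking channel simulates itself but no channel that preserves entanglement. Our question keeps the target fixed.)

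We show that the answer is negative, already for the erasure channel. Let
\begin{equation}
\NN_\e\coloneqq\DD_\e\circ\NN\,,\qquad \DD_\e(X)\coloneqq(1-\e)X+\e\,\frac{\id_B}{|B|}\Tr X\,,
\end{equation}
be the channel $\NN$ followed by \deff{white noise}, and let $\EE_p(X)\coloneqq(1-p)X+p\ketbra{\er}\Tr X$ be the qubit \deff{erasure channel}. Write $Q$ for the quantum capacity, and
\begin{equation}
\Qb(\NN)\coloneqq\inf\left\{Q(\NN'):\ \NN'\text{ is degradable and }\NN=\BB\circ\NN'\text{ for some channel }\BB\right\}
\end{equation}
for its upper bound by degradable extensions~\cite{SmithSmolin}. The two coincide for degradable and for antidegradable channels. Our main result (Theorem~\ref{thm:floor} and Corollary~\ref{cor:erasure}) is that for every channel $\NN$, all $0<\e<1$, and all $0\leq p<1$,
\begin{equation}
\frac{Q(\NN_\e)}{1-p}\leq R(\NN_\e\to\EE_p)\leq\frac{\Qb(\NN)}{1-p}\,.
\label{eq:main}
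\end{equation}
The lower bound comes from a protocol that looks wasteful: correct all errors, including the erasures that the channel supplies, and then erase qubits on purpose. For degradable and antidegradable $\NN$ the two bounds meet as $\e\to0$, so this protocol becomes optimal. In particular, for every $0<p<1$,
\begin{equation}
\lim_{\e\to0^+}R\big((\EE_p)_\e\to\EE_p\big)=\frac{\max\{1-2p,0\}}{1-p}<1\leq R(\EE_p\to\EE_p)\,.
\label{eq:jump}
\end{equation}
For $p\geq1/2$ the rate is exactly zero for every $\e>0$. The conversion of undetected errors into heralded losses is the aim of error filtration~\cite{Filtration} and of erasure conversion~\cite{ErasureConversion}. In the above setting, where the residual error must vanish, it needs as much quantum capacity as full error correction of the surviving qubits.

No argument that compares a continuous monotone on the resource and on the target can prove~\eqref{eq:jump}. What separates the two channels is that the receiver of $\EE_p$ is sometimes \emph{certain} about the input. In Section~\ref{sec:zero_one} we show that, under white noise and at a positive rate, the occurrence of such certainty cannot be left to the channel: it corresponds to a measurement that could be made on the input (Theorem~\ref{thm:zero_one}). This is related in spirit to sharp threshold theorems for classical codes~\cite{TillichZemor}. However, our inputs may be entangled across all channel uses, so there is no product measure to condition on.

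In Section~\ref{sec:degradable} we turn this law into an inequality between hockey-stick divergences and integrate it with~\eqref{eq:Frenkel}, following the strategy of~\cite{BLT}. Section~\ref{sec:erasure} contains the proof of~\eqref{eq:main}, in the stronger form of an error floor that holds at all block lengths. We then treat other targets, including amplitude damping, in Section~\ref{sec:other}, and transformations of bipartite states in Section~\ref{sec:states}.


\section{A zero--one law for certainty under white noise}\label{sec:zero_one}

Fix $0<\e<1$, a rate $r>0$, and an isometry $V:A\to BE$, and set $d\coloneqq|B|$. We consider a sequence of states on $J\,U_1\cdots U_m\,A_1\cdots A_n$, where $J$ is a classical variable with finitely many values, the $U_i$ are classical bits, and
\begin{equation}
m\geq rn\,.
\label{eq:positive_rate}
\end{equation}
We assume that every value of $(J,U_1,\ldots,U_m)$ has positive probability. The states are otherwise arbitrary. The position in the sequence is suppressed in the notation, and all limits are taken along the sequence.

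Let $I$ be an independent index, uniform on $\{1,\ldots,m\}$, and set
\begin{equation}
U\coloneqq U_I\,,\qquad Z\coloneqq(I,J,U_1,\ldots,U_{I-1})\,.
\end{equation}
For each value of $Z$, purify the conditional state of $UA^n$ and apply $V^{\otimes n}$. We call the resulting unit vector $\Omega$. For $v\in\{0,1\}$, let $P_v$ be the projector onto $U=v$, and let $\beta_v$ be the sub-normalised state of $B^n$ in the vector $P_v\Omega$. Identities on spectator systems are omitted, also when we speak of the range of an isometry.

Define $t_0>0$ by $e^{-2t_0}=1-\e$, and let $t$ be a further independent random variable, uniform on $[t_0,2t_0]$. \emph{Vectors and operators may depend on $Z$ and $t$, and $\Ex$ denotes the average over both.} We use the averaged inner product $\langle\zeta,\zeta'\rangle\coloneqq\Ex\braket{\zeta|\zeta'}$ and its norm $\|\zeta\|$, and we write $\zeta\approx\zeta'$ if $\|\zeta-\zeta'\|\to0$. The same notation applies to matrices, regarded as vectors with the Hilbert--Schmidt inner product. The symbols $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the Hilbert--Schmidt and operator norms without averaging. A \deff{test} is an operator $T$ with $0\leq T\leq\id$, acting on $B^n$ unless stated otherwise.

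\begin{thm}\label{thm:zero_one}
In the above setting, after passing to a subsequence, there are projectors $L_0,L_1$ on $B^n$ with the following properties for $v\in\{0,1\}$.
\begin{enumerate}[(a)]
\item $L_vP_v\Omega\approx0$.
\item If $T=\DD_\e^{\otimes n}(T')$ for some tests $T'$, and $\Ex\Tr\beta_vT\to0$, then $T^{1/2}(\id-L_v)\Omega\approx0$.
\item For every fixed polynomial $w$ in two non-commuting variables,
\begin{equation}
\big(\id-(VV^\dag)^{\otimes n}\big)\,w(L_0,L_1)\,\Omega\approx0\,.
\end{equation}
\end{enumerate}
\end{thm}

\begin{rem}
By~(a), the event $L_v$ rules out the value $U=v$. By~(b), it contains every event that rules out this value and can be observed after the white noise. By~(c), measuring these events any fixed number of times leaves the state in the range of $V^{\otimes n}$, as though the measurements had been made before the channel.
\end{rem}

We prepare the proof with three lemmas. Let $\TT_k$ be the channel on $B^n$ that replaces $B_k$ with the maximally mixed state, and let
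\begin{equation}
\PP_s\coloneqq\DD_{1-e^{-s}}^{\otimes n}=\exp\Big(s\sum\nolimits_k(\TT_k-\mathrm{id})\Big).
\end{equation}
This is a semigroup of self-adjoint unital channels, and $\PP_{2t_0}=\DD_\e^{\otimes n}$. A \deff{product isometry} is an isometry $W=W_1\otimes\cdots\otimes W_n$ such that the output of $W_k$ consists of $B_k$ and an auxiliary system. The first lemma contains a version of the Efron--Stein inequality~\cite{EfronStein} and a reverse Poincar\'e inequality of the kind used in~\cite{RWZ}.

\begin{lemma}\label{lem:Poincare}
Let $\zeta$ lie in the range of a product isometry $W$. Let $X,X_1,\ldots,X_n$ be operators on $B^n$, where $X_k$ acts as the identity on $B_k$. Then
\begin{equation}
\big\|(\id-WW^\dag)X\zeta\big\|^2\leq\sum_k\big\|(X-X_k)\zeta\big\|^2 .
\label{eq:ES}
\end{equation}
Moreover, if $K$ is a projector on $B^n$ and $K'=\PP_s(K)$, then
\begin{equation}
s\sum_k\big(K'-\TT_k(K')\big)^2\leq K'-K'^2 .
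\label{eq:reverse_Poincare}
\end{equation}
\end{lemma}

\begin{proof}
The projectors $\Pi_k=W_kW_k^\dag$ commute, so $\id-WW^\dag\leq\sum_k(\id-\Pi_k)$. Since $(\id-\Pi_k)X_k\zeta=X_k(\id-\Pi_k)\zeta=0$, we obtain~\eqref{eq:ES}. For the second claim, let $0\leq u\leq s$ and $x=\PP_{s-u}(K)$. Two applications of the Kadison--Schwarz inequality give
\begin{equation}
\begin{aligned}
\frac{\dd}{\dd u}\PP_u(x^2)&=\sum_k\PP_u\Big(\TT_k(x^2)-x\,\TT_k(x)-\TT_k(x)\,x+x^2\Big)\\
&\geq\sum_k\PP_u\Big(\big(x-\TT_k(x)\big)^2\Big)\geq\sum_k\big(K'-\TT_k(K')\big)^2 .
\end{aligned}
\end{equation}
Integrating over $u$ proves~\eqref{eq:reverse_Poincare}.
\end{proof}

For the next two lemmas we fix $v$ and write
\begin{equation}
\rho\coloneqq\PP_t(\beta_0+\beta_1)\,,\qquad\sigma\coloneqq\PP_t(\beta_v)\,.
\end{equation}
Both $\sigma$ and $\rho-\sigma$ are positive definite, and $\Tr\rho=1$. Let $\Delta(Y)\coloneqq\sigma Y\rho^{-1}$ be the \deff{relative modular operator}, which is positive definite for the Hilbert--Schmidt inner product. For $\tau>0$, let $X_\tau$ be the unique solution of
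\begin{equation}
\sigma X_\tau+\tau X_\tau\rho=\tau\rho\,,\qquad\text{that is,}\qquad X_\tau\rho^{1/2}=\frac{\tau}{\Delta+\tau}\,\rho^{1/2} .
\label{eq:Sylvester}
\end{equation}
We first isolate the part of $\rho$ that is asymptotically singular with respect to $\sigma$, in the manner of Le Cam's theory of contiguity~\cite{LeCam}.

\begin{lemma}\label{lem:singular}
After passing to a subsequence, there are projectors $K$ on $B^n$ such that:
\begin{enumerate}[(a)]
\item $\Ex\Tr\sigma K\to0$;
\item $T^{1/2}(\id-K)\rho^{1/2}\approx0$ for all tests $T$ with $\Ex\Tr\sigma T\to0$;
\item for all $0<a<b$, we have $\limsup\,\sup_{a\leq\tau\leq b}\big\|(K-X_\tau)\rho^{1/2}\big\|\leq\delta(b)$, where $\delta(b)\to0$ as $b\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the spectral measure of $\Delta$ in the vector $\rho^{1/2}$, averaged over $Z$ and $t$. It is a probability measure on $[0,\infty)$ with mean $\Ex\Tr\sigma\leq1$, so along a subsequence it converges weakly to some $\mu_\infty$. Choose positive numbers $\theta\to0$ so slowly that $\mu([0,\theta])\to\mu_\infty(\{0\})$. Then $\mu((\theta,\theta'])\to0$ whenever $\theta\leq\theta'\to0$. Set
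\begin{equation}
\xi\coloneqq1_{[0,\theta]}(\Delta)\,\rho^{1/2},\qquad\xi^\perp\coloneqq\rho^{1/2}-\xi\,.
\end{equation}
For contractions $Y$, we claim that
\begin{equation}
\big\|\sigma^{1/2}Y\big\|\to0\qquad\Longrightarrow\qquad\big\langle\xi^\perp,Y\rho^{1/2}\big\rangle\to0\,.
\label{eq:orthogonal}
\end{equation}
Indeed, $\sigma^{1/2}Y=\Delta^{1/2}(Y\rho^{1/2})$. With $\theta'=\max\{\theta,\|\sigma^{1/2}Y\|\}$, the component of $Y\rho^{1/2}$ in the spectral subspace $\Delta>\theta'$ therefore has squared norm at most $\|\sigma^{1/2}Y\|$. The component of $\xi^\perp$ in the subspace $\Delta\leq\theta'$ has squared norm $\mu((\theta,\theta'])$. Both tend to zero, which proves~\eqref{eq:orthogonal}.

Now choose $s\to0$ so slowly that $\theta^s\to0$, and let $K$ project onto the positive part of $\rho-\sigma/s$. The inequality of Audenaert et al.~\cite{Audenaert} states that $\frac12\Tr(\alpha+\beta-|\alpha-\beta|)\leq\Tr\alpha^{1-s}\beta^s$ for $\alpha,\beta\geq0$ and $0\leq s\leq1$. Together with $x^s\leq1+sx$, it yields
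\begin{equation}
\Ex\Tr\rho(\id-K)+\frac1s\,\Ex\Tr\sigma K\leq s^{-s}\int x^s\,\dd\mu(x)\leq s^{-s}\big(\theta^s+\|\xi^\perp\|^2+s\big).
\end{equation}
This proves~(a), and also that $\Ex\Tr\rho K\geq\|\xi\|^2-o(1)$. By~\eqref{eq:orthogonal} with $Y=K$, we have $\langle\xi,K\rho^{1/2}\rangle=\Ex\Tr\rho K+o(1)$. Hence
\begin{equation}
\big\|K\rho^{1/2}-\xi\big\|^2=\|\xi\|^2-\Ex\Tr\rho K+o(1)\leq o(1)\,,
\end{equation}
so that $K\rho^{1/2}\approx\xi$ and $(\id-K)\rho^{1/2}\approx\xi^\perp$. Claim~(b) follows from~\eqref{eq:orthogonal} with $Y=T(\id-K)$. Finally, for $a\leq\tau\leq b$, Eq.~\eqref{eq:Sylvester} gives
\begin{equation}
\big\|X_\tau\rho^{1/2}-\xi\big\|^2\leq\frac{\theta^2}{a^2}+\int_{(\theta,\infty)}\frac{b^2\,\dd\mu(x)}{(x+b)^2}\ \longrightarrow\ \int_{(0,\infty)}\frac{b^2\,\dd\mu_\infty(x)}{(x+b)^2}\eqqcolon\delta(b)^2 .
\end{equation}
By dominated convergence $\delta(b)\to0$ as $b\to0$, which proves~(c).
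\end{proof}

The next lemma is the core of the argument, and the only place where~\eqref{eq:positive_rate} is used.

\begin{lemma}\label{lem:core}
Let $K$ be as in Lemma~\ref{lem:singular}. If $\zeta$ is a purification of $\rho$ that lies in the range of a product isometry $W$, then $(\id-WW^\dag)K\zeta\approx0$.
\end{lemma}

\begin{proof}
Let $X_{k,\tau}$ solve~\eqref{eq:Sylvester} with $\TT_k(\sigma),\TT_k(\rho)$ in place of $\sigma,\rho$. It acts as the identity on $B_k$. Put $y_{k,\tau}\coloneqq(X_\tau-X_{k,\tau})\rho^{1/2}$, and collect these matrices in the vector $y_\tau\coloneqq\bigoplus_ky_{k,\tau}$, on which $\Delta$ acts componentwise. We will prove that, for a constant $C$ depending only on $d$, $\e$, and $r$,
\begin{align}
\big\|(1+\Delta/\tau)^{1/2}y_\tau\big\|^2&\leq C\qquad\text{for every }\tau>0\,,\label{eq:first_bound}\\
\int_0^\infty\dd\tau\ \tau^{1/2}\,\big\|\Delta^{-1/4}y_\tau\big\|^2&\leq C\,.\label{eq:second_bound}
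\end{align}
These bounds make the vectors $y_\tau$ almost orthogonal for widely separated values of $\tau$, so that their average is small.

\smallskip
\emph{Proof of~\eqref{eq:first_bound}.} We use the quadratic remainder in Petz's proof of data processing~\cite{Petz,CarlenVershynina} and average over the noise level, as is done classically in~\cite{Montanari}. The operator $X_\tau$ minimises
\begin{equation}
F(X;\sigma,\rho)\coloneqq\big\|(\id-X)\rho^{1/2}\big\|_2^2+\tau^{-1}\big\|\sigma^{1/2}X\big\|_2^2\,,
\end{equation}
which is linear in $(\sigma,\rho)$. For fixed $Z$, the minimum $f$ is a smooth function of $t$ with values in $[0,1]$. We have
\begin{equation}
\begin{aligned}
\frac{\dd f}{\dd t}&\overset{\text{(i)}}{=}\sum_k\Big(F\big(X_\tau;\TT_k(\sigma),\TT_k(\rho)\big)-f\Big)\\
&\overset{\text{(ii)}}{\geq}\sum_k\Big(F(X_{k,\tau};\sigma,\rho)-f\Big)\overset{\text{(iii)}}{=}\sum_k\big\|(1+\Delta/\tau)^{1/2}y_{k,\tau}\big\|_2^2\,.
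\end{aligned}
\end{equation}
Here, (i)~holds because $F$ is stationary at its minimiser. In~(ii) we replaced $X_\tau$ with the minimiser $X_{k,\tau}$ for the pair $\TT_k(\sigma),\TT_k(\rho)$, and then removed $\TT_k$, as $X_{k,\tau}$ is trivial on $B_k$. In~(iii) we expanded the quadratic function $F$ around its minimum. Averaging over $t$ and $Z$ bounds the left-hand side of~\eqref{eq:first_bound} by $1/t_0$.

\smallskip
\emph{Proof of~\eqref{eq:second_bound}.} Fix $k$, and abbreviate $\bar\omega\coloneqq\TT_k(\omega)$ and $X\coloneqq X_{k,\tau}$. The equations defining $X_\tau$ and $X$ imply that
\begin{equation}
(\Delta+\tau)\,y_{k,\tau}=G_\tau\,\rho^{-1/2},\qquad G_\tau\coloneqq\tau(\id-X)(\rho-\bar\rho)-(\sigma-\bar\sigma)X\,.
\end{equation}
The white noise guarantees that $\rho\geq c\bar\rho$ and $\sigma\geq c\bar\sigma$, with $c=1-e^{-t_0}$. Since $x\mapsto x^{-1/2}$ is operator monotone decreasing,
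\begin{equation}
\big\|\Delta^{-1/4}y_{k,\tau}\big\|_2^2\leq\frac1{\tau^2}\Tr G_\tau^\dag\sigma^{-1/2}G_\tau\rho^{-1/2}\leq\frac1{c\tau^2}\big\|\bar\sigma^{-1/4}G_\tau\bar\rho^{-1/4}\big\|_2^2\,.
\label{eq:y_by_G}
\end{equation}

We now exchange the roles of the bit $U$ and the system $B_k$. For $\lambda>0$, define $Y_\lambda$ and $Y'_\lambda$ by
\begin{equation}
\rho-\bar\rho=\bar\rho\,Y_\lambda+\lambda Y_\lambda\bar\rho\,,\qquad\sigma-\bar\sigma=\bar\sigma\,Y'_\lambda+\lambda Y'_\lambda\bar\sigma\,.
\end{equation}
Inserting these expressions in $G_\tau$ and using $\tau(\id-X)\bar\rho=\bar\sigma X$ twice, we find that for every $\lambda$
\begin{equation}
G_\tau=\bar\sigma\,\Gamma-\lambda\tau\,\Gamma\bar\rho+\lambda\tau\,(Y_\lambda-Y'_\lambda)\bar\rho\,,\qquad\Gamma\coloneqq XY_\lambda-Y'_\lambda X\,.
\end{equation}
Let $\ket a$ and $\ket b$ run over eigenbases of $\bar\sigma$ and $\bar\rho$, with eigenvalues $\bar\sigma_a$ and $\bar\rho_b$. For each matrix element we can choose $\lambda$ so that the terms containing $\Gamma$ cancel:
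\begin{equation}
\bra aG_\tau\ket b=\bar\sigma_a\bra a(Y_\lambda-Y'_\lambda)\ket b\qquad\text{for}\quad\lambda=\frac{\bar\sigma_a}{\tau\bar\rho_b}\,.
\end{equation}
Changing variables from $\tau$ to $\lambda$ separately for each pair $(a,b)$ gives
\begin{equation}
\int_0^\infty\frac{\dd\tau}{\tau^{3/2}}\,\big\|\bar\sigma^{-1/4}G_\tau\bar\rho^{-1/4}\big\|_2^2=\int_0^\infty\frac{\dd\lambda}{\lambda^{1/2}}\,\big\|\bar\sigma^{1/2}(Y_\lambda-Y'_\lambda)\big\|_2^2\,.
\label{eq:exchange}
\end{equation}

To bound the right-hand side, define for positive definite $\omega$
\begin{equation}
g_\lambda(\omega)\coloneqq\max_Y\Big\{2\operatorname{Re}\Tr Y^\dag(\omega-\bar\omega)-\Tr Y^\dag\bar\omega Y-\lambda\Tr Y\bar\omega Y^\dag\Big\}.
\end{equation}
The objective function is linear in $\omega$, and its maximisers for $\rho$ and $\sigma$ are $Y_\lambda$ and $Y'_\lambda$. Evaluating it at $Y_\lambda$ and splitting $\rho=\sigma+(\rho-\sigma)$, we get
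\begin{equation}
\big\|\bar\sigma^{1/2}(Y_\lambda-Y'_\lambda)\big\|_2^2\leq g_\lambda(\sigma)+g_\lambda(\rho-\sigma)-g_\lambda(\rho)\,.
\label{eq:g_gap}
\end{equation}
In an eigenbasis of $\bar\omega$ we have $g_\lambda(\omega)=\sum_{a,b}|(\omega-\bar\omega)_{ab}|^2/(\bar\omega_a+\lambda\bar\omega_b)$, and therefore
\begin{equation}
\int_0^\infty\frac{\dd\lambda}{\lambda^{1/2}}\,g_\lambda(\omega)=\pi\chi_k(\omega)\,,\qquad\chi_k(\omega)\coloneqq\Tr\omega\,\bar\omega^{-1/2}\omega\,\bar\omega^{-1/2}-\Tr\omega\,.
\label{eq:chi}
\end{equation}
The quantity $\chi_k$ is a quantum $\chi^2$-divergence~\cite{Temme}. It is homogeneous of degree one, and $0\leq\chi_k(\omega)\leq d^2\Tr\omega$ because $\omega\leq d^2\bar\omega$. Let $c_i\in[0,d^2]$ be the average of $\chi_k$ over the noisy states of $B^n$ conditioned on $(J,U_1,\ldots,U_i)$. By homogeneity, the average over $I$ telescopes:
\begin{equation}
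\Ex\big[\chi_k(\sigma)+\chi_k(\rho-\sigma)-\chi_k(\rho)\big]=\frac1m\sum_{i=1}^m(c_i-c_{i-1})\leq\frac{d^2}m\,.
\label{eq:telescope}
\end{equation}
Combining~\eqref{eq:y_by_G}, \eqref{eq:exchange}, and~\eqref{eq:g_gap}--\eqref{eq:telescope}, and summing over $k$, we bound the left-hand side of~\eqref{eq:second_bound} by $\pi d^2n/(cm)\leq\pi d^2/(cr)$.

\smallskip
\emph{Averaging over scales.} Let $s_l\coloneqq2^{-4^l}$. By~\eqref{eq:second_bound} there is a number $\tau_l\in[s_l,2s_l]$, independent of $Z$ and $t$, with $\|\Delta^{-1/4}y_{\tau_l}\|^2\leq Cs_l^{-3/2}$. From~\eqref{eq:first_bound} and $2\sqrt x\leq1+x$ we also get $\|y_{\tau_l}\|^2\leq C$ and $\|\Delta^{1/4}y_{\tau_l}\|^2\leq Cs_l^{1/2}$. Thus, for $l<l'$,
\begin{equation}
\big|\langle y_{\tau_l},y_{\tau_{l'}}\rangle\big|\leq\big\|\Delta^{-1/4}y_{\tau_l}\big\|\,\big\|\Delta^{1/4}y_{\tau_{l'}}\big\|\leq Cs_l^{-3/4}s_{l'}^{1/4}\leq Cs_{l-1}\,.
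\end{equation}
Fix a positive integer $N$, and apply~\eqref{eq:ES} to the averages of $X_{\tau_l}$ and of $X_{k,\tau_l}$ over $N<l\leq2N$. This gives
\begin{equation}
\bigg\|(\id-WW^\dag)\,\frac1N\sum_{l=N+1}^{2N}X_{\tau_l}\zeta\bigg\|^2\leq\bigg\|\frac1N\sum_{l=N+1}^{2N}y_{\tau_l}\bigg\|^2\leq\frac CN+Cs_N\,.
\end{equation}
By Lemma~\ref{lem:singular}(c), it follows that $\limsup\|(\id-WW^\dag)K\zeta\|\leq\sqrt{C/N+Cs_N}+\delta(s_N)$. Letting $N\to\infty$ concludes the proof.
\end{proof}

It remains to pass from a single projector to products, and to pull the projectors back through the noise.

\begin{proof}[Proof of Theorem~\ref{thm:zero_one}]
Choose a subsequence on which Lemma~\ref{lem:singular} holds for both values of $v$, and call the projectors $K_0$ and $K_1$. Let $S_s$ be the $n$-fold tensor power of a Stinespring isometry of $\DD_{1-e^{-s}}$, so that $S_s^\dag XS_s=\PP_s(X)$. The vector $S_t\Omega$ purifies $\rho$ and lies in the range of the product isometry $W\coloneqq S_tV^{\otimes n}$.

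Call a sequence of tests $T$ \emph{negligible} if $\Ex\Tr\rho T\to0$. Call a bounded sequence of vectors $\zeta$ \emph{admissible} if
\begin{equation}
(\id-WW^\dag)\zeta\approx0\qquad\text{and}\qquad T^{1/2}\zeta\approx0\quad\text{for all negligible }T.
\label{eq:admissible}
\end{equation}
The admissible sequences form a vector space that is stable under $\approx$ and contains $S_t\Omega$. We claim that this space is invariant under $K=K_v$.

Let $\zeta$ be admissible. If $T$ is negligible, then $\Ex\Tr\sigma T\to0$, so $(\id-K)T(\id-K)$ is negligible by Lemma~\ref{lem:singular}(b). Hence $T^{1/2}(\id-K)\zeta\approx0$, and $K\zeta$ satisfies the second condition in~\eqref{eq:admissible}.

For the first condition we may assume that $\zeta$ lies exactly in the range of $W$. Given $0<s<t_0$, and displaying the dependence on $t$, define
\begin{equation}
K'(t)\coloneqq\PP_s\big(K(t+s)\big)\quad\text{if }t+s\leq2t_0\,,\qquad K'(t)\coloneqq0\quad\text{otherwise.}
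\end{equation}
If $\phi$ purifies $\rho(t)$, then $S_s\phi$ purifies $\rho(t+s)$, and the squared norm of $(\id-S_sS_s^\dag)K(t+s)S_s\phi$ equals $\Tr\rho(t)\big(K'(t)-K'(t)^2\big)$. Lemma~\ref{lem:core} thus shows that $K'-K'^2$ is negligible. By both parts of Lemma~\ref{lem:Poincare},
\begin{equation}
\big\|(\id-WW^\dag)K'\zeta\big\|^2\leq\frac1s\big\langle\zeta,(K'-K'^2)\zeta\big\rangle\longrightarrow0\,.
\label{eq:smoothed}
\end{equation}
This holds for every fixed $s$, and hence also if $s$ tends to zero slowly enough along the sequence. Make such a choice. By the definition of $K'$,
\begin{equation}
\Ex\Tr\sigma K'\leq\Ex\Tr\sigma K\to0\,,\qquad\Ex\Tr\rho K'\geq\Ex\Tr\rho K-\frac s{t_0}\,.
\end{equation}
The first relation and Lemma~\ref{lem:singular}(b) give $K'K\rho^{1/2}\approx K'\rho^{1/2}$. Using $K'^2\leq K'$ and the second relation, we conclude that
\begin{equation}
\Ex\Tr\rho(K-K')^2\leq\Ex\Tr\rho K-\Ex\Tr\rho K'+o(1)\leq o(1)\,.
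\end{equation}
So $(K-K')^2$ is negligible, and $K\zeta\approx K'\zeta$. Together with~\eqref{eq:smoothed}, this proves the claim.

Now set $\hat K_v\coloneqq\PP_t(K_v)$, and let $L_v$ be its spectral projector for the interval $[1/2,1]$. Then $(L_v-\hat K_v)^2\leq\hat K_v-\hat K_v^2$. Suppose that $S_t\phi$ is admissible. By the claim so is $K_vS_t\phi$, and since the range of $W$ is contained in that of $S_t$,
\begin{equation}
\big\langle\phi,(\hat K_v-\hat K_v^2)\phi\big\rangle=\big\|(\id-S_tS_t^\dag)K_vS_t\phi\big\|^2\longrightarrow0\,.
\end{equation}
It follows that
\begin{equation}
K_vS_t\phi\approx S_t\hat K_v\phi\approx S_tL_v\phi\,,
\label{eq:pull_back}
\end{equation}
so $S_tL_v\phi$ is admissible. By induction $S_t\,w(L_0,L_1)\Omega$ is admissible for every polynomial $w$, which gives~(c). Taking $\phi=\Omega$ in~\eqref{eq:pull_back}, we obtain~(a) from Lemma~\ref{lem:singular}(a). In the same way, (b)~follows from Lemma~\ref{lem:singular}(b) applied to the test $\PP_{2t_0-t}(T')$, because $S_t^\dag\PP_{2t_0-t}(T')S_t=T$.
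\end{proof}


\section{Applications}

\subsection{An entropy inequality for degradable channels}\label{sec:degradable}

For positive semi-definite $\alpha,\beta$ and $\gamma>0$, consider the weighted testing error
\begin{equation}
\err_\gamma(\alpha,\beta)\coloneqq\min_{0\leq T\leq\id}\big\{\gamma\Tr\alpha T+\Tr\beta(\id-T)\big\}=\Tr\beta-E_\gamma(\beta\|\alpha)\,.
\end{equation}
From~\eqref{eq:Frenkel} we get $-D(\alpha\|\alpha+\beta)=(\log e)\int_0^\infty\dd\gamma\,(1+\gamma)^{-2}\err_\gamma(\alpha,\beta)$. Adding the same identity with $\alpha$ and $\beta$ exchanged, and using $\err_\gamma(\beta,\alpha)=\gamma\err_{1/\gamma}(\alpha,\beta)$, we arrive at
\begin{equation}
-D(\alpha\|\alpha+\beta)-D(\beta\|\alpha+\beta)=(\log e)\int_0^\infty\dd\gamma\ \frac{\err_\gamma(\alpha,\beta)}{\gamma(1+\gamma)}\,.
\label{eq:conditional_entropy}
\end{equation}
The left-hand side is $\Tr(\alpha+\beta)$ times the conditional entropy of the bit in the state proportional to $\ketbra0\otimes\alpha+\ketbra1\otimes\beta$.

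We keep the setting of Section~\ref{sec:zero_one}, and now take $V$ to be a Stinespring isometry of a \deff{degradable} channel $\NN$. This means that the complementary channel can be written as $\NN^c=\Theta\circ\NN$ for some channel $\Theta$~\cite{DevetakShor}, which implies that $H(U|B^nZ)\leq H(U|E^nZ)$. The next result strengthens this inequality: the uncertainty of the environment only counts on the event that Bob is uncertain too.

\begin{prop}\label{prop:degradable}
Let $\NN$ be degradable. Suppose that a measurement depending on $Z$, performed on $B^n$ after the noise $\DD_\e^{\otimes n}$, has an outcome $\hat U\in\{0,1,\er\}$ with $\Pr(\hat U=1-U)\to0$. Then, along the subsequence of Theorem~\ref{thm:zero_one},
\begin{equation}
H(U|B^nZ)\leq\Pr(\hat U=\er)\,H\big(U\big|E^nZ,\hat U=\er\big)+o(1)\,,
\label{eq:entropy_inequality}
\end{equation}
where the left-hand side is evaluated before the noise.
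\end{prop}

\begin{proof}
Let $T_0,T_1,T_\er$ be the images of the measurement operators under $\DD_\e^{\otimes n}$. Let $\kappa_v$ be the sub-normalised state of $E^n$ in the vector $T_\er^{1/2}P_v\Omega$. We will show that for every fixed $\gamma>0$,
\begin{equation}
\Ex\err_\gamma(\beta_0,\beta_1)\leq\Ex\err_\gamma(\kappa_0,\kappa_1)+o(1)\,.
\label{eq:hockey}
\end{equation}
Both averages lie between $0$ and $\min\{\gamma,1\}$, which is integrable against the weight in~\eqref{eq:conditional_entropy}. Therefore~\eqref{eq:entropy_inequality} follows from~\eqref{eq:hockey} by Fatou's lemma.

Let $M$ be a test on $E^n$ that attains $\err_\gamma(\kappa_0,\kappa_1)$, and let $M'\coloneqq(\Theta^\dag)^{\otimes n}(M)$ be its counterpart on $B^n$. The two have the same expectation value in every vector in the range of $V^{\otimes n}$. Bob's strategy is to form a tentative guess with $M'$, and to overturn it if the corresponding projector $L_v$ rules it out. For this to work, the first measurement must not disturb the second. We arrange this by averaging over the dihedral group generated by the reflections $F_v\coloneqq\id-2L_v$.

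Let $w_l\coloneqq F_0F_1F_0\cdots$ be the alternating product with $l$ factors. For a fixed positive integer $N$, set
\begin{equation}
\bar M\coloneqq\frac1{2N}\sum_{l=0}^{2N-1}w_l^\dag M'w_l\,.
\end{equation}
Right multiplication by $F_0$ exchanges $w_{2l}$ and $w_{2l+1}$, and right multiplication by $F_1$ exchanges $w_{2l-1}$ and $w_{2l}$. Hence $\bar M$ commutes with $L_0$, and $\|F_1\bar MF_1-\bar M\|_\infty\leq1/N$. Since $\|\alpha^{1/2}-\beta^{1/2}\|_\infty\leq\|\alpha-\beta\|_\infty^{1/2}$ for $\alpha,\beta\geq0$, the latter implies that $\|[\bar M^{1/2},L_1]\|_\infty\leq\frac12N^{-1/2}$. Define the test
\begin{equation}
T\coloneqq\bar M^{1/2}(\id-L_1)\bar M^{1/2}+(\id-\bar M)^{1/2}L_0(\id-\bar M)^{1/2}.
\end{equation}
Up to errors of at most $N^{-1/2}$ in operator norm, $T$ and $\id-T$ are respectively equal to
\begin{equation}
(\id-L_1)\bar M(\id-L_1)+L_0(\id-\bar M)L_0\quad\text{and}\quad(\id-L_0)(\id-\bar M)(\id-L_0)+L_1\bar ML_1\,.
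\label{eq:approximate_test}
\end{equation}
With $\phi\coloneqq M^{1/2}P_0\Omega$, we then have
\begin{equation}
\begin{aligned}
\Ex\Tr\beta_0T&\overset{\text{(i)}}{\leq}\big\langle(\id-L_1)P_0\Omega,\ \bar M(\id-L_1)P_0\Omega\big\rangle+N^{-1/2}+o(1)\\
&\overset{\text{(ii)}}{=}\big\langle\phi,(\id-L_1)\phi\big\rangle+N^{-1/2}+o(1)\\
&\overset{\text{(iii)}}{\leq}\big\langle\phi,(\id-T_0)\phi\big\rangle+N^{-1/2}+o(1)\\
&\overset{\text{(iv)}}{=}\Ex\Tr\kappa_0M+N^{-1/2}+o(1)\,.
\end{aligned}
\end{equation}
Here, (i)~follows from~\eqref{eq:approximate_test} and Theorem~\ref{thm:zero_one}(a). For~(ii), each vector $w_l(\id-L_1)P_0\Omega$ is asymptotically in the range of $V^{\otimes n}$ by Theorem~\ref{thm:zero_one}(c). We may thus replace $M'$ with $M$, which commutes with the unitaries $w_l$. For~(iii), the hypothesis gives $\Ex\Tr\beta_1T_0\to0$, so $T_0^{1/2}\phi\approx T_0^{1/2}L_1\phi$ by Theorem~\ref{thm:zero_one}(b), and hence $\langle\phi,T_0\phi\rangle\leq\langle\phi,L_1\phi\rangle+o(1)$. Finally, (iv)~holds because $\langle\phi,T_1\phi\rangle\leq\Ex\Tr\beta_0T_1\to0$.

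The same steps, with the labels $0$ and $1$ exchanged and $\id-M$ in place of $M$, give
\begin{equation}
\Ex\Tr\beta_1(\id-T)\leq\Ex\Tr\kappa_1(\id-M)+N^{-1/2}+o(1)\,.
\end{equation}
Since $N$ is arbitrary, these two estimates prove~\eqref{eq:hockey}.
\end{proof}

\begin{rem}
The projectors $L_0$ and $L_1$ need not commute, so Bob cannot simply measure both. Which one he measures depends on the tentative guess, and hence on $\gamma$. The integral representation is what allows us to combine these incompatible strategies into a single entropy inequality.
\end{rem}


\subsection{Simulation of erasure channels}\label{sec:erasure}

It will be useful to allow dephasing of the qubits that survive. For $0\leq p<1$ and $0\leq q<1/2$, the \deff{dephrasure channel}~\cite{Dephrasure} $\EE_{p,q}$ applies a phase flip with probability $q$, followed by $\EE_p$. Thus $\EE_{p,0}=\EE_p$.

Our converse holds for an error criterion that is much weaker than the one in~\eqref{eq:rate}. Given a protocol with $m$ input qubits, let each of them be maximally entangled with a reference qubit $C_i$. Let $\omega$ be the final state of the references and of Bob's outputs $O_1,\ldots,O_m$. The \deff{local error} of the protocol is
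\begin{equation}
\frac1m\sum_{i=1}^m\frac12\big\|\omega_{C_iO_i}-(\mathrm{id}\otimes\EE_{p,q})(\Phi_2)\big\|_1\,,
\end{equation}
where $\Phi_2$ is the projector onto $(\ket{00}+\ket{11})/\sqrt2$. It never exceeds half the diamond-norm distance from $\EE_{p,q}^{\otimes m}$.

\begin{thm}\label{thm:floor}
Let $\NN$ be any channel, let $0<\e<1$, $0\leq p<1$, $0\leq q<1/2$, and
\begin{equation}
r>\frac{\Qb(\NN)}{(1-p)\big(1-h_2(q)\big)}\,.
\label{eq:too_fast}
\end{equation}
Then there is an $\eta>0$ such that, for all $n\geq1$ and $m\geq rn$, every one-way protocol that simulates $m$ uses of $\EE_{p,q}$ with $n$ uses of $\NN_\e$ has local error at least $\eta$.
\end{thm}

\begin{proof}
We first reduce to degradable channels. Write $\NN=\BB\circ\NN'$, where $\NN'$ is degradable and~\eqref{eq:too_fast} holds with $Q(\NN')$ in place of $\Qb(\NN)$. Let $\e'=\e/|B|$ and $a=(1-\e)/(1-\e')$, and let $\beta$ be the image of the maximally mixed state under $\BB$. Then
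\begin{equation}
\BB'(X)\coloneqq a\,\BB(X)+\e'(\id_B-a\beta)\Tr X
\end{equation}
is a channel, and $\NN_\e=\BB'\circ\NN'_{\e'}$. Every protocol for $\NN_\e$ is therefore one for $\NN'_{\e'}$. So we may assume that $\NN$ is degradable and that~\eqref{eq:too_fast} holds with $Q(\NN)$.

Suppose that there is a sequence of protocols with $m\geq rn$ whose local error tends to zero. Let $J$ be the outcome of Alice's instrument, and let $U_i$ be the outcome of measuring $C_i$ in the computational basis. By mixing her instrument, with a vanishingly small weight, with one that discards the input and outputs a uniform $J$, we ensure that all values of $(J,U_1,\ldots,U_m)$ have positive probability. We are then in the setting of Section~\ref{sec:zero_one}.

For a degradable channel, $0\leq H(B^n)-H(E^n)\leq nQ(\NN)$ for every input state~\cite{DevetakShor}. Using this and the chain rule, we find
\begin{equation}
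\begin{aligned}
nQ(\NN)&\geq\big[H(B^n|J)-H(E^n|J)\big]-\big[H(B^n|JU^m)-H(E^n|JU^m)\big]\\
&=H(U^m|E^nJ)-H(U^m|B^nJ)\\
&=m\big[H(U|E^nZ)-H(U|B^nZ)\big],
\end{aligned}
\label{eq:chain}
\end{equation}
where $U^m=(U_1,\ldots,U_m)$.

Let $\hat U$ be the outcome of running Bob's decoder and measuring $O_I$ in the basis $\{\ket0,\ket1,\ket\er\}$. The state of $C_IO_I$ converges to $(\mathrm{id}\otimes\EE_{p,q})(\Phi_2)$, so $\Pr(\hat U=1-U)\to0$ and $\Pr(\hat U=\er)\to p$. Since conditioning does not increase the entropy,
\begin{equation}
H(U|E^nZ)\geq\Pr(\hat U=\er)\,H\big(U\big|E^nZ,\hat U=\er\big)+\Pr(\hat U\neq\er)\,H\big(U\big|E^nZ,\hat U\neq\er\big).
\end{equation}
By Proposition~\ref{prop:degradable}, along a subsequence the first term on the right-hand side is at least $H(U|B^nZ)-o(1)$. Inserting this in~\eqref{eq:chain} gives
\begin{equation}
\frac{Q(\NN)}r\geq(1-p)\,H\big(U\big|E^nZ,\hat U\neq\er\big)-o(1)\,.
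\label{eq:almost_done}
\end{equation}

To bound the last entropy, check only whether $O_I$ is erased, and condition on the answer being negative. Measurements of $C_I$ and $O_I$ in the conjugate basis would then give outcomes $X$ and $\hat X$ that differ with probability $q+o(1)$. The uncertainty relation with quantum memory~\cite{Uncertainty} states that $H(U|E^nZ)+H(X|O_I)\geq1$ for any state of the three systems $C_I$, $O_I$, and $E^nZ$. By data processing and Fano's inequality, $H(X|O_I)\leq h_2(q)+o(1)$ in the conditioned state. Hence~\eqref{eq:almost_done} implies that $Q(\NN)\geq r(1-p)(1-h_2(q))$, a contradiction.
\end{proof}

\begin{cor}\label{cor:erasure}
The bounds~\eqref{eq:main} hold for every channel $\NN$, all $0<\e<1$, and all $0\leq p<1$. If $\NN$ is degradable or antidegradable, then $\Qb(\NN)=Q(\NN)$ and
\begin{equation}
\lim_{\e\to0^+}R(\NN_\e\to\EE_p)=\frac{Q(\NN)}{1-p}\,.
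\label{eq:limit}
\end{equation}
In particular, for every $0<p<1$ Eq.~\eqref{eq:jump} holds, and the function $\NN\mapsto R(\NN\to\EE_p)$ is not lower semi-continuous at $\EE_p$.
\end{cor}

\begin{proof}
The upper bound in~\eqref{eq:main} is Theorem~\ref{thm:floor} with $q=0$. For the lower bound, Alice samples the erasure pattern and announces it. With probability tending to one, at most $(1-p+o(1))m$ qubits survive, and she sends them with a quantum code for $\NN_\e$.

If $\NN$ is degradable, then $\Qb(\NN)=Q(\NN)$ because post-processing cannot increase $Q$. If $\NN$ is antidegradable, meaning that it is a post-processing of $\NN^c$, then it is also a post-processing of the flagged mixture $\frac12\NN\oplus\frac12\NN^c$. This channel is its own complement, so it is degradable and has zero capacity. Hence $\Qb(\NN)=Q(\NN)=0$. Eq.~\eqref{eq:limit} now follows from the continuity of $Q$~\cite{LeungSmith}. Finally, $\EE_p$ is degradable for $p\leq1/2$ and antidegradable for $p\geq1/2$, with $Q(\EE_p)=\max\{1-2p,0\}$~\cite{BDS}.
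\end{proof}

\begin{rem}
The protocol for the lower bound needs only shared randomness, so~\eqref{eq:main} and~\eqref{eq:limit} remain valid when this replaces the free communication. This is the model in which conversion rates between classical channels are ratios of capacities. The upper bound, and with it the discontinuity, also holds with no assistance at all.
\end{rem}


\subsection{Amplitude damping and other targets}\label{sec:other}

The obstruction is not tied to an erasure flag in the target. It is enough that some input--output transition is forbidden, while the channel preserves some coherence involving that input and that output.

\begin{cor}\label{cor:other}
Let $\MM$ be a channel for which there are orthonormal input vectors $\ket x,\ket{x'}$ and orthonormal output vectors $\ket y,\ket{y'}$ with
\begin{equation}
\bra y\MM\big(\ketbra x\big)\ket y=0\,,\qquad\bra y\MM\big(\ket{x'}\!\!\bra x\big)\ket{y'}\neq0\,.
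\label{eq:coherent_zero}
\end{equation}
Then there is a constant $c_\MM<\infty$ such that $R(\NN_\e\to\MM)\leq c_\MM\,\Qb(\NN)$ for all channels $\NN$ and all $0<\e<1$. If $\MM$ is also antidegradable, then $R(\MM_\e\to\MM)=0$ for all $0<\e<1$.
\end{cor}

\begin{proof}
We use a dual-rail code~\cite{DualRail}. Let $M_k$ be Kraus operators of $\MM$, and set $a_k=\bra{y'}M_k\ket x$ and $b_k=\bra yM_k\ket{x'}$. By~\eqref{eq:coherent_zero}, we have $\bra yM_k\ket x=0$ for all $k$, and $\sum_k a_k^*b_k\neq0$. Encode $\ket0\mapsto\ket{x'x}$ and $\ket1\mapsto\ket{xx'}$ into two uses of $\MM$. Decode $\ket{yy'}\mapsto\ket0$ and $\ket{y'y}\mapsto\ket1$, and declare an erasure on the orthogonal complement. The successful branch has Kraus operators $b_ka_l\ketbra0+a_kb_l\ketbra1$. The resulting channel is therefore $\EE_{p,q}$, with
\begin{equation}
1-p=\sum_k|a_k|^2\sum_l|b_l|^2>0\,,\qquad1-2q=\frac{\big|\sum_ka_k^*b_k\big|^2}{1-p}>0\,.
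\end{equation}
Thus $R(\NN_\e\to\MM)\leq2R(\NN_\e\to\EE_{p,q})$, and Theorem~\ref{thm:floor} gives the claim with $c_\MM=2/\big[(1-p)(1-h_2(q))\big]$. The last statement follows because $\Qb$ vanishes on antidegradable channels.
\end{proof}

As an example, let $\MM$ be the qubit \deff{amplitude damping channel} with damping probability $g<1$. It satisfies~\eqref{eq:coherent_zero} with $\ket x=\ket{y'}=\ket0$ and $\ket{x'}=\ket y=\ket1$, which gives $p=g$ and $q=0$. It is degradable for $g\leq1/2$ and antidegradable for $g\geq1/2$~\cite{GiovannettiFazio}. Hence
\begin{equation}
R(\MM_\e\to\MM)\leq\frac{2\,Q(\MM)}{1-g}\qquad\text{for all }0<\e<1\,.
\label{eq:damping}
\end{equation}
The right-hand side vanishes for $g\geq1/2$. By continuity of $Q$, it remains below one on an interval to the left of $g=1/2$.


\subsection{One-way transformation rates between states}\label{sec:states}

For bipartite states $\rho$ and $\sigma$, let $R_\to(\rho\to\sigma)$ be the supremum of the rates $r$ such that $\rho^{\otimes n}$ can be converted into $\sigma^{\otimes\lceil rn\rceil}$, with vanishing error in trace distance, by local operations and classical communication from Alice to Bob (\deff{one-way LOCC}). For $\sigma=\Phi_2$ this is the one-way distillable entanglement, which is continuous; see e.g.~\cite[Appendix~D.3]{TwoWay}. Continuity fails for mixed targets. Consider the qubit--qutrit states
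\begin{equation}
\rho_p\coloneqq(1-p)\,\Phi_2+p\,\frac\id2\otimes\ketbra\er\,,\qquad\rho_{p,\e}\coloneqq(1-\e)\,\rho_p+\e\,\frac\id6\,.
\end{equation}

\begin{cor}\label{cor:states}
For every $0<p<1$,
\begin{equation}
\lim_{\e\to0^+}R_\to(\rho_{p,\e}\to\rho_p)=\frac{\max\{1-2p,0\}}{1-p}<1\leq R_\to(\rho_p\to\rho_p)\,.
\end{equation}
\end{cor}

\begin{proof}
One use of $(\EE_p)_\e$ distributes a copy of $\rho_{p,\e}$, and teleportation through $\rho_p$ implements $\EE_p$. A one-way LOCC conversion of the states thus yields a one-way protocol for the channels with the same rate. Corollary~\ref{cor:erasure} then gives the upper bound on the limit. Conversely, the hashing protocol~\cite{DevetakWinter} distils ebits from $\rho_{p,\e}$ at the rate of its coherent information, which tends to $1-2p$ as $\e\to0$. By announcing a random erasure pattern, Alice and Bob can prepare $\rho_p$ from $1-p$ ebits per copy.
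\end{proof}

For $p<1/2$ the discontinuity occurs at a state that is one-way distillable. The direction of the communication is essential in this example. If Bob may announce which pairs are erased, then hashing the remaining ones yields a number of ebits per copy that tends to $1-p$, and the resulting conversion rate tends to one.


\section{Conclusion}

Two channels can be arbitrarily close in diamond norm, and hence have almost the same classical, private, and quantum capacities, while one of them cannot simulate the other at any positive rate by a one-way protocol. For the erasure target and a degradable or antidegradable resource, we have determined the exact rate in the limit of weak white noise.

The main question left open is whether degradability can be removed, that is, whether $R(\NN\to\EE_p)=Q(\NN)/(1-p)$ for every channel $\NN$ with a positive definite Choi state. Theorem~\ref{thm:zero_one} holds for all channels, but it concerns one message bit at a time, whereas the construction of a code seems to require a joint measurement for all bits. It would also be interesting to characterise the targets at which the rate jumps. For instance, \eqref{eq:damping} does not decide the case of weak amplitude damping. Finally, our proof passes to subsequences and gives no explicit value for the error floor $\eta$ in Theorem~\ref{thm:floor}.


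\end{document}
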